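\documentclass[journal]{IEEEtran}
\usepackage{latexsym,amsmath,amsfonts}
\begin{document}

\title{A Short Proof of the Avoiding Sets Condition for Cluster Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider discrete-time averaging under arbitrary switching within a
compact set of stochastic matrices with positive diagonals. The
matrices are assumed either to be doubly stochastic, or to have
symmetric zero patterns and positive entries bounded away from zero.
For such sets, Shang characterized cluster consensus by an avoiding
sets condition, assuming in addition inter-cluster common influence.
We give a short and self-contained proof of this theorem. One
application of the triangle inequality to a weighted sum of pairwise
distances shows that the disagreement along the edges is summable over
time. This yields both the convergence of the states and the
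combinatorial condition. The proof does not need inter-cluster common
influence, and it shows that avoiding set cycles of length one suffice.
\end{abstract}

\section{Introduction}

Repeated averaging is a basic mechanism of coordination in multi-agent
systems, with uses in distributed computation, opinion dynamics and
formation control (see \cite{PCC} for a review). In its linear form,
$n$ agents update their states by
\begin{equation}
x_i(t+1)=\sum_{j=1}^np_{ij}(t+1)x_j(t),\label{eq:sys}
\end{equation}
where each $P(t)=(p_{ij}(t))$ is a stochastic matrix drawn from a given
set $\mathcal{P}$. For compact $\mathcal{P}$, Blondel and Olshevsky
\cite{BO} proved that all trajectories reach consensus exactly when
there is no pair of set cycles that avoid each other.

In cluster consensus, agreement is required only inside prescribed
groups of agents. Han, Lu and Chen \cite{HLC} gave sufficient
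conditions in terms of cluster-spanning trees. Shang
\cite[Thm.~1]{Shang} extended the avoiding sets condition to clusters,
for compact sets with inter-cluster common influence that satisfy
Assumptions 1, 2, 3 or Assumptions 1, 4 below. That proof introduces a
cluster ergodicity coefficient, proves it submultiplicative,
establishes a six-way equivalence by repeated diagonal extraction of
subsequences, and ends with a pigeonhole argument. For the existence of
$\lim x(t)$ it quotes two further theorems. This last point cannot be
bypassed: when all clusters are singletons, the theorem says precisely
that every trajectory converges.

Convergence itself has been proved in several ways. Lorenz \cite{Lor}
treated symmetric zero patterns with positive diagonals and uniformly
positive weights, through a block decomposition of long products. Two
approaches also cover doubly stochastic matrices with diagonals bounded
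away from zero, and Shang's theorem can be deduced from either. The
first sorts the agents and uses geometrically weighted sums of the
sorted states. It is due to Hendrickx and Tsitsiklis \cite{HT} in
continuous time and to Bolouki and Malham\'e \cite{BM} in discrete
time. The second, due to Touri and Nedi\'c \cite{TN} and closest to
ours, uses the variance weighted by an absolute probability sequence
in the sense of Kolmogorov \cite{Kol}. In discrete time, neither
Lyapunov estimate ends the proof. The estimate in \cite{BM} gives
limits for the sorted states, and the one in \cite{TN} bounds a sum of
\textit{squared} disagreements. Both papers then analyze a graph of
infinite flows and approximate the matrices by block diagonal ones.

The purpose of this note is to prove Shang's theorem from first
principles with none of these steps. We keep the weights of \cite{TN}
but replace the variance by the weighted sum of the distances
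$|x_i-x_j|$. Its decrease controls the \textit{first} powers of the
disagreements, so every trajectory has finite length and converges.
The avoiding sets are then a level set of the limit and its
complement. Under the assumptions named above, this proves the theorem
without inter-cluster common influence and with cycles of length one.
Apart from a short lower bound on column sums, which follows Lorenz and
is proved in full, the argument uses only the triangle inequality, a
telescoping sum and compactness.

\section{Preliminaries}

Let $V=\{1,\ldots,n\}$. A matrix $P=(p_{ij})\in\mathbb{R}^{n\times n}$
is \textit{stochastic} if it is nonnegative and its rows sum to one.
Its graph $G(P)$ has vertex set $V$ and an edge $(i,j)$ whenever
$p_{ij}>0$. For $S\subseteq V$, we write $S^c=V\setminus S$ and
$$
N_P(S)=\{j\in V: p_{ij}>0\ \mbox{for some}\ i\in S\}.
$$
The indicator vector of $S$ is ${\bf1}_S$, and ${\bf1}={\bf1}_V$. We
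call $S$ \textit{isolated} in $G(P)$ if no edge joins $S$ and $S^c$ in
either direction.

Fix a partition
$\mathcal{C}=\{\mathcal{C}_1,\ldots,\mathcal{C}_K\}$ of $V$ into
\textit{clusters}. A set $S$ \textit{splits} a cluster if that cluster
meets both $S$ and $S^c$.

\noindent\textbf{Definition 1.} \cite{Shang} A set $\mathcal{P}$ of
stochastic matrices is a \textit{cluster consensus set} if, whatever
the choice of $x(0)\in\mathbb{R}^n$ and of
$P(1),P(2),\ldots\in\mathcal{P}$, the solution of (\ref{eq:sys})
converges to a vector that is constant on each cluster.

\noindent\textbf{Remark 1.} Inter-cluster common influence
\cite{HLC,Shang} means that, for any two clusters $\mathcal{C}_k$ and
$\mathcal{C}_{k'}$, the sum $\sum_{j\in\mathcal{C}_{k'}}p_{ij}$ takes
the same value for all $i\in\mathcal{C}_k$. We never assume it.

For a state $x$, a nonnegative weight vector $w$ and a stochastic
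matrix $P$, define
\begin{align*}
\Phi(x,w)&=\sum_{i,j}w_iw_j|x_i-x_j|,\\
D(P,x)&=\sum_{i,j}p_{ij}|x_i-x_j|.
\end{align*}
Up to normalization, $\Phi$ is Gini's mean difference, which has served
as a Lyapunov function in other averaging models (see e.g.\
\cite{Cao}). The quantity $D$ is the disagreement along the edges of
$G(P)$. The following inequality is the heart of the proof.

\noindent\textbf{Lemma 1.} {\itshape Let $P$ be stochastic and let
$x,w\in\mathbb{R}^n$. If $p_{ii}\ge\gamma>0$ and $w_i\ge c>0$ for all
$i$, then
$$
\Phi(x,P^Tw)-\Phi(Px,w)\ge\gamma c^2D(P,x).
$$}

\noindent\textbf{Proof.} Put $y=Px$ and
$$
m_{ij}=\sum_{r,s}p_{ir}p_{js}|x_r-x_s|.
$$
Since $y_i-y_j=\sum_{r,s}p_{ir}p_{js}(x_r-x_s)$, the triangle
inequality gives $|y_i-y_j|\le m_{ij}$. Expanding $\Phi(x,P^Tw)$, we
obtain
$$
\Phi(x,P^Tw)-\Phi(y,w)=\sum_{i,j}w_iw_j\big(m_{ij}-|y_i-y_j|\big),
$$
a sum of nonnegative terms. The terms with $i=j$ alone contribute at
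least $c^2\sum_im_{ii}$. Keeping only $r=i$ in the definition of
$m_{ii}$ gives $m_{ii}\ge\gamma\sum_sp_{is}|x_i-x_s|$. Summing over $i$
proves the lemma. $\Box$

\section{Cluster Consensus Analysis}

From now on, $\mathcal{P}$ is a nonempty compact set of $n\times n$
stochastic matrices. The assumptions are numbered as in \cite{Shang}.

\noindent\textbf{Assumption 1.} Every matrix in $\mathcal{P}$ has a
positive diagonal.

\noindent\textbf{Assumption 2.} Every $P\in\mathcal{P}$ has a symmetric
zero pattern: $p_{ij}=0$ if and only if $p_{ji}=0$.

\noindent\textbf{Assumption 3.} All positive entries of all matrices in
$\mathcal{P}$ are at least some fixed $\delta>0$.

\noindent\textbf{Assumption 4.} Every matrix in $\mathcal{P}$ is doubly
stochastic, that is, its columns also sum to one.

Two consequences will be used. By Assumption 1 and compactness,
$$
\gamma:=\min\{p_{ii}:P\in\mathcal{P},\ i\in V\}>0.
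$$
Also, under Assumption 2 or 4, every $P\in\mathcal{P}$ satisfies
\begin{equation}
N_P(S)\subseteq S\ \Longrightarrow\ S\ \mbox{is isolated in}\ G(P).
\label{eq:iso}
\end{equation}
This is clear under Assumption 2. Under Assumption 4, the columns
indexed by $S$ have total weight $|S|$. The rows indexed by $S$ already
supply all of it, so no edge enters $S$.

\subsection{Summability Lemma}

The weights in Lemma 1 will be the column sums of matrix products, so
we first bound these from below. The nontrivial case is the argument of
Lorenz \cite[Prop.~4]{Lor}, applied to a single column.

\noindent\textbf{Lemma 2.} {\itshape Under Assumptions 1, 2, 3, or
under Assumptions 1, 4, there is $c\in(0,1]$ such that every column of
every finite product of matrices from $\mathcal{P}$ has sum at least
$c$.}

\noindent\textbf{Proof.} Under Assumption 4 the products are doubly
stochastic, and $c=1$ works.

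Let Assumptions 1, 2, 3 hold. A column of a product arises from a
standard basis vector by steps $v\mapsto Pv$ with $P\in\mathcal{P}$.
Let $v\ge0$ have support $S$ and least positive entry $\mu$. The
support of $Pv$ contains $S$, and each positive entry of $Pv$ is at
least $\delta\mu$. If the support of $Pv$ equals $S$, then no edge of
$G(P)$ enters $S$, and by symmetry none leaves it. In that case each
positive entry of $Pv$ is a convex combination of positive entries of
$v$, and is at least $\mu$. So the least positive entry can drop only
when the support grows, which happens at most $n-1$ times. Hence
$c=\delta^{n-1}$ works. $\Box$

\noindent\textbf{Lemma 3.} {\itshape Under Assumptions 1, 2, 3, or
under Assumptions 1, 4, every solution of (\ref{eq:sys}) with matrices
from $\mathcal{P}$ satisfies
\begin{equation}
\sum_{t=0}^\infty D\big(P(t+1),x(t)\big)\le
\frac{n^2}{\gamma c^2}\max_{i,j}|x_i(0)-x_j(0)|.\label{eq:sum}
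\end{equation}}

\noindent\textbf{Proof.} Fix a horizon $h\ge1$. Define $w(h)={\bf1}$
and, going backwards, $w(t)=P(t+1)^Tw(t+1)$ for $0\le t<h$. The entries
of $w(t)$ are the column sums of $P(h)\cdots P(t+1)$, so they add up to
$n$ and each is at least $c$. By Lemma 1,
\begin{align*}
&\gamma c^2D\big(P(t+1),x(t)\big)\\
&\qquad\le\Phi\big(x(t),w(t)\big)-\Phi\big(x(t+1),w(t+1)\big).
\end{align*}
Summed over $0\le t<h$, the right-hand side telescopes to at most
$\Phi(x(0),w(0))\le n^2\max_{i,j}|x_i(0)-x_j(0)|$. Now let
$h\to\infty$. $\Box$

\noindent\textbf{Remark 2.} The finiteness in (\ref{eq:sum}) has
precedents. Its continuous-time analogue is \cite[Thm.~1(b)]{HT}, and
under Assumptions 1, 2, 3 it follows from Chazelle's bounds on the
$s$-energy \cite{Cha}. The analogue with squared differences is
\cite[Cor.~2]{TN}. What we add is the derivation from Lemma 1, which we
have not seen elsewhere.

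\subsection{Avoiding Sets Condition}

The equivalence of (a) and (b) below is \cite[Thm.~1]{Shang}, with the
hypothesis of inter-cluster common influence removed.

\noindent\textbf{Theorem 1.} {\itshape Let $\mathcal{P}$ be a compact
set of $n\times n$ stochastic matrices satisfying Assumptions 1, 2, 3
or Assumptions 1, 4. For any partition $\mathcal{C}$ of $V$, the
following are equivalent.
\begin{itemize}
\item[(a)] $\mathcal{P}$ is not a cluster consensus set.
\item[(b)] For some $\ell$ with $1\le\ell\le3^n-2^{n+1}+1$, there are
nonempty sets $S_1,\ldots,S_\ell,S'_1,\ldots,S'_\ell\subseteq V$ and
matrices $P(1),\ldots,P(\ell)\in\mathcal{P}$ such that, with indices
read modulo $\ell$,
\begin{itemize}
\item[(i)] $S_l\cap S'_l=\emptyset$ for all $l$;
\item[(ii)] $N_{P(l)}(S_l)\subseteq S_{l+1}$ and
$N_{P(l)}(S'_l)\subseteq S'_{l+1}$ for all $l$;
\item[(iii)] some cluster meets both $S_1$ and $S'_1$.
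\end{itemize}
\item[(c)] For some $P\in\mathcal{P}$, a set isolated in $G(P)$ splits
a cluster.
\end{itemize}}

\noindent\textbf{Remark 3.} The statement in \cite{Shang} displays only
the first inclusion of (ii), although its proof uses both. Our proof of
(b) $\Rightarrow$ (a) uses only the first, so Theorem 1 holds under
either reading.

\noindent\textbf{Example 1.} The matrix
$$
P=\frac14\begin{pmatrix}2&2&0\\2&1&1\\0&1&3\end{pmatrix}
$$
satisfies all four assumptions. For the clusters $\{1,2\}$ and $\{3\}$
it lacks inter-cluster common influence, because $p_{13}\ne p_{23}$.
Theorem 1 still applies. As $G(P)$ is connected, (c) fails and $\{P\}$
is a cluster consensus set.

\noindent\textbf{Example 2.} Take $n=2$, a single cluster, and
$$
P_\varepsilon=\begin{pmatrix}1-\varepsilon&\varepsilon\\
\varepsilon&1-\varepsilon\end{pmatrix},\qquad0<\varepsilon\le\tfrac12.
$$
Assumptions 1 and 4 hold and every graph is connected. Yet the choice
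$\varepsilon=2^{-t-1}$ at time $t\ge1$ multiplies $x_1-x_2$ in the
limit by $\prod_{t\ge1}(1-2^{-t})>0$. So compactness cannot be omitted.
In the closure of this family, the matrix required in (c) is the
accumulation point $P_0=I$.

A graph has \textit{cluster-spanning trees} \cite{HLC} if, for each
cluster, some vertex can be reached from all members of that cluster.
The next result contains \cite[Cor.~1]{Shang} and its converse.

\noindent\textbf{Corollary 1.} {\itshape Under the hypotheses of
Theorem 1, $\mathcal{P}$ is a cluster consensus set if and only if
$G(P)$ has cluster-spanning trees for every $P\in\mathcal{P}$. If
$\mathcal{P}$ consists of $m$ matrices, this can be decided from their
zero patterns in $O(mn^2)$ operations.}

\noindent\textbf{Proof.} Isolated sets are the unions of weakly
connected components. So (c) fails exactly when, in every $G(P)$, each
cluster lies within one such component. This can be tested by one graph
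search per matrix, and it clearly holds if cluster-spanning trees
exist. Conversely, by (\ref{eq:iso}) the set of vertices reachable from
a given vertex is isolated. Each weakly connected component is
therefore strongly connected, and a cluster contained in it can reach
any of its vertices. $\Box$

\noindent\textbf{Proof of Theorem 1.} (a) $\Rightarrow$ (c): Take a
solution of (\ref{eq:sys}) that violates Definition 1. Since
$$
x_i(t+1)-x_i(t)=\sum_jp_{ij}(t+1)\big(x_j(t)-x_i(t)\big),
$$
we have $\|x(t+1)-x(t)\|_1\le D(P(t+1),x(t))$. By Lemma 3 these numbers
are summable, so $x(t)$ converges to some $x^*$. By the choice of the
solution, $x^*_a\ne x^*_b$ for two agents $a,b$ in the same cluster.

Let $P\in\mathcal{P}$ be an accumulation point of the sequence $P(t)$.
The terms of the series in (\ref{eq:sum}) tend to zero and $D$ is
continuous, so $D(P,x^*)=0$. In other words, $x^*_i=x^*_j$ on every
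edge $(i,j)$ of $G(P)$. Hence $S=\{i:x^*_i=x^*_a\}$ is isolated in
$G(P)$, and it contains $a$ but not $b$.

(c) $\Rightarrow$ (b): If $S$ is isolated in $G(P)$ and splits a
cluster, take $\ell=1$, $P(1)=P$, $S_1=S$ and $S'_1=S^c$. The bound on
$\ell$ holds because $n\ge2$.

(b) $\Rightarrow$ (a): Positive diagonals give
$S_l\subseteq N_{P(l)}(S_l)\subseteq S_{l+1}$. Going around the cycle,
all the $S_l$ equal one set $S$. By (\ref{eq:iso}), $S$ is isolated in
$G(P(1))$, so $P(1){\bf1}_S={\bf1}_S$. Applying $P(1)$ at every step to
$x(0)={\bf1}_S$ thus gives a constant solution. By (i) and (iii), it
takes both values $0$ and $1$ on some cluster. $\Box$

The proof is now complete. We add that the variant mentioned in
\cite[Remark 5]{Shang} also follows, provided that one cut-balance
constant serves all of $\mathcal{P}$.

\noindent\textbf{Remark 4.} Write
$P(A,B)=\sum_{i\in A,\,j\in B}p_{ij}$. Theorem 1 remains true under
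Assumption 1 together with the existence of $C\ge1$ such that
$$
P(S,S^c)\le C\,P(S^c,S)\quad\mbox{for all}\ P\in\mathcal{P},\
S\subseteq V.
$$
Indeed, (\ref{eq:iso}) follows by applying this inequality to $S^c$.
Only Lemma 2 needs another proof. The weights are known to be bounded
below in this setting \cite{TN}, and here is a direct verification.

Let $\theta=\gamma/(1+C)$ and $w_S=\sum_{i\in S}w_i$. Suppose that
$w_S\ge\theta^{n-|S|}$ for all nonempty $S$, as is true for
$w={\bf1}$. We show that $w'=P^Tw$ has the same property. Clearly
$w'_V=w_V$. For nonempty $S\ne V$, choose $r\in S^c$ with $w_r$
minimal. If $w_r\ge Cw_S$, then
$$
w'_S\ge w_S-w_SP(S,S^c)+w_rP(S^c,S)\ge w_S.
$$
Otherwise
$w'_S\ge\gamma w_S\ge\theta w_{S\cup\{r\}}\ge\theta^{n-|S|}$. By
induction on the length of the product, Lemma 2 holds with
$c=\theta^{n-1}$.

\section{Conclusions}

We have given an elementary proof of the avoiding sets condition for
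cluster consensus, for compact sets of stochastic matrices under
Assumptions 1, 2, 3 or Assumptions 1, 4. A single inequality for the
weighted sum of pairwise distances replaces both the ergodicity
coefficient and the quoted convergence theorems. Under these
assumptions, inter-cluster common influence is unnecessary and the
condition can be checked one matrix at a time.

The argument depends on positive diagonals and on the lower bound for
column sums. For arbitrary finite sets of stochastic matrices, a test
as efficient as Corollary 1 is not to be expected, since the decision
problem is NP-hard already for one cluster \cite{BO}. It would be
interesting to find intermediate classes to which Lemma 1 applies after
the matrices are grouped into blocks of bounded length.

\end{document}
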